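# One Monotone Ratio: A Short Proof of Norm Amplification and Anomalous Diffusion in Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) is the standard way to strengthen conditioning in diffusion models, but it also pushes samples away from the data. Jin, Xiao, Liu and Gu (2025) formalized this effect for Gaussian mixtures in a norm amplification theorem and a companion theorem on anomalous diffusion. We derive both from one observation: along the outer direction, the ratio of the unconditional density to the conditional density is a constant plus a sum of decaying exponentials. Each theorem then takes a few lines. The argument needs no formula for the mixture score, no posterior means and no ODE comparison theorem. It also identifies the optimal constant in the second theorem, and it extends the first beyond Gaussian mixtures.

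## 1. Introduction

Conditional diffusion models generate data by following a score function backward in time (Song et al., 2021). In practice the conditional score is usually extrapolated away from the unconditional one, a technique known as classifier-free guidance (Ho & Salimans, 2022). Strong extrapolation improves agreement with the condition, at the price of oversaturated and distorted samples.

Jin et al. (2025) explain this distortion through Gaussian mixtures in which the target mean is a vertex of the convex hull of all the means. Their main theorem, *norm amplification*, says that the guided sample always lands farther in the outer direction than the unguided sample with the same seed. Their second theorem, *anomalous diffusion*, says that just outside the target mean the guided score opposes the conditional score.

The two results have separate proofs, and we know of no others. The first, like the analysis of Wu et al. (2024), computes the mixture score in terms of posterior class weights, projects the two sampling equations, and applies an ODE comparison theorem. The second is much longer. It expresses the scores through posterior means, computes two posterior distributions, and estimates their weights using three auxiliary constants.

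In this paper we study a single scalar function, the likelihood ratio between the unconditional and conditional distributions. Its monotonicity in the outer direction is visible from the Gaussian density, and both theorems follow from that sign. We prove them at full strength, including the version of norm amplification for all times and ordered initial points.

## 2. Background

### 2.1. Conditional Diffusion Model

Let $\beta$ be continuous and positive on $[0,T]$, where $T>0$, and put

$$
a_t=\sqrt{\bar\alpha_t}=\exp\Big(-\tfrac12\int_0^t\beta(\tau)\,d\tau\Big).
$$

At time $t$, the variance preserving forward process turns a data point $y\in\mathbb R^d$ into a sample of $\mathcal N(a_ty,(1-a_t^2)I)$. The data follow the mixture

$$
p_0(x)=\sum_{c=1}^C\pi_c\,\mathcal N(x;\mu_c,I),\qquad C\ge2,\quad \pi_c>0,\quad \sum_c\pi_c=1,
$$

and class $c$ is the $c$-th component. The noised densities are therefore

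$$
p_t(x\mid c)=\mathcal N(x;a_t\mu_c,I),\qquad p_t(x)=\sum_c\pi_c\,p_t(x\mid c).
$$

We fix a target class $c^*$ with mean $\mu_*$. Its score is

$$
\nabla\log p_t(x\mid c^*)=a_t\mu_*-x. \tag{1}
$$

### 2.2. Classifier-Free Guidance

The CFG score with weight $\omega$ is

$$
s_\omega(x,t)=\omega\nabla\log p_t(x\mid c^*)+(1-\omega)\nabla\log p_t(x).
$$

Equivalently,

$$
s_\omega(x,t)=\nabla\log p_t(x\mid c^*)-(\omega-1)\nabla\log r_t(x),\qquad r_t(x)=\frac{p_t(x)}{p_t(x\mid c^*)}. \tag{2}
$$

Since $r_t(x)=\pi_{c^*}/p_t(c^*\mid x)$, this is the familiar classifier form of guidance (Dhariwal & Nichol, 2021; Ho & Salimans, 2022). The sampler solves

$$
\frac{dx}{dt}=-\frac{\beta(t)}2\big[x+s_\omega(x,t)\big] \tag{3}
$$

from $t=T$ down to $t=0$. We write $\hat x_t$ for a guided solution, with $\omega>1$, and $x_t$ for an unguided solution, with $\omega=1$.

## 3. Revisiting the Two Theorems

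### 3.1. Norm Amplification in CFG

The theorems concern classes on the outside of the mixture.

**Definition 3.1** (surface class; Jin et al., 2025). The class $c^*$ is a *surface class*, with unit outer normal $w$, if $w^\top\mu_c<w^\top\mu_*$ for every $c\ne c^*$.

From now on $c^*$ is a surface class and $w$ is any such normal.

**Theorem 3.2** (Norm amplification). *If $\hat x_T=x_T$, then $w^\top\hat x_0>w^\top x_0$.*

Thus guidance moves the sample outward for every seed and every $\omega>1$. Appendix B proves this along the whole trajectory.

### 3.2. Anomalous Diffusion in CFG

The anomalous region is the set where the guided score fails to point uphill for the conditional density:

$$
\mathcal M_t=\{x:\ s_\omega(x,t)^\top\nabla\log p_t(x\mid c^*)\le0\}.
$$

**Theorem 3.3** (Anomalous diffusion). *For each $t\in[0,T]$ and $\omega>1$ there is a number $C_1>0$ such that, for $k>0$,*

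$$
a_t\mu_*+kw\in\mathcal M_t\quad\Longleftrightarrow\quad k\le C_1 .
$$

*As a function of $\omega$, the number $C_1$ is strictly increasing and tends to infinity.*

The original theorem asserts the implication from right to left, with a constant that increases in $\omega$. The converse shows that our constant is the largest possible. Appendix E explains two misprints in the original statements.

Both theorems rest on the following lemma.

**Lemma 3.4** (Monotone ratio). *For every $x$ and $t$,*

$$
r_t(x+kw)=\sum_cA_c\,e^{-\lambda_ck},\qquad \lambda_c=a_t\,w^\top(\mu_*-\mu_c), \tag{4}
$$

*where the $A_c$ are positive and independent of $k$. Consequently $g_t(x):=-w^\top\nabla\log r_t(x)$ is positive.*

*Proof.* Replacing $x$ by $x+kw$ multiplies the Gaussian density $p_t(x\mid c)$ by $e^{k a_tw^\top\mu_c}\cdot e^{-kw^\top x-k^2/2}$. The second factor is the same for all classes and cancels in $r_t$. This gives (4) with $A_c=\pi_cp_t(x\mid c)/p_t(x\mid c^*)$. Since $\lambda_{c^*}=0$ and every other $\lambda_c$ is positive, (4) has a negative derivative in $k$. ∎

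By (1) and (2),

$$
w^\top\big[x+s_\omega(x,t)\big]=a_t\,w^\top\mu_*+(\omega-1)\,g_t(x). \tag{5}
$$

The first term on the right does not depend on $x$, so it cancels when the two samplers are subtracted. What remains is positive, which gives Theorem 3.2. At $x=a_t\mu_*+kw$, the same identity says that the outward component of the guided score is $(\omega-1)g_t(x)-k$. Locating its change of sign gives Theorem 3.3. Appendices B and C write out these two steps.

## 4. Beyond Gaussian Mixtures

The proof of Theorem 3.2 uses the other classes only through the sign of $g_t$. It therefore applies even when no formula for the unconditional score is available, and the monotonicity need only be assumed for the clean data.

**Proposition 4.1.** *Let $p_0(\cdot\mid c^*)=\mathcal N(\mu_*,I)$ and let $w$ be a unit vector. Let $p_0=r_0\,p_0(\cdot\mid c^*)$ be any probability density such that $k\mapsto r_0(x+kw)$ is strictly decreasing for every $x$. Then Theorem 3.2 holds for any guided and unguided trajectories that are continuous on $[0,T]$ and solve (3) on $(0,T)$.*

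The mixtures of Section 3 satisfy this hypothesis. So does $r_0(x)=1-\frac12\tanh\big(w^\top(x-\mu_*)\big)$, where the rest of the data form a skewed, non-Gaussian class. The proof is in Appendix D, and neither theorem depends on it.

## 5. Discussion

Table 1 lists what each proof needs beyond the Gaussian score (1).

**Table 1.** Ingredients of the proofs.

| Result | Jin et al. (2025) | This paper |
|---|---|---|
| Norm amplification | Mixture score, posterior class weights, ODE comparison theorem | Lemma 3.4, sign of one derivative |
| Anomalous diffusion | Posterior-mean formula for the score, two posterior distributions, bounds on their weights | Lemma 3.4, Cauchy–Schwarz |

The original proof of norm amplification is already short, and we keep its idea of comparing the two drifts along $w$. Writing $g_t$ out in full would recover its posterior-weighted sum. The saving is that the sign can be read off without that formula, and that no comparison principle is needed. For anomalous diffusion the saving is larger, because all the posterior computations and estimates disappear.

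As in the original, the results concern exact scores and continuous time, and "norm amplification" refers to the projection on $w$. We make no claim that the Euclidean norm of every sample increases.

## 6. Conclusion

For a surface class, the likelihood ratio decreases in the outer direction. Applied along a trajectory, this fact gives norm amplification. Applied along the outer ray, it gives anomalous diffusion, with an exact threshold.

## Appendix A. Related Work

**Comparison to Jin et al. (2025).** Surface classes and both theorems are due to this work. Its equations also show that the unguided drift is independent of position. Its constant for anomalous diffusion is capped at $a_t\max_c\|\mu_c\|$, so it stops growing for large $\omega$. We contribute the common short proof, the exact threshold and Proposition 4.1. Two facts behind our proof are classical: Gaussians with equal covariance have an affine log-likelihood ratio, and a positive sum of exponentials is log-convex.

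**Comparison to Wu et al. (2024).** This work proves that guidance raises classification confidence when the means are nearly orthogonal. It computes the gradient of the log-classifier, projects the dynamics on differences of means, and applies the ODE comparison theorem. It is the earliest use we know of projections to compare guided and unguided trajectories.

**Comparison to Chidambaram et al. (2024).** For two classes on the line, this work estimates how far strong guidance moves the sample. The theorems considered here allow any dimension and any number of classes, but give no such rates.

**Comparison to Li and Jiao (2025).** This work studies the reciprocal of the classifier probability, which is $r_t$ up to a constant factor. It shows that guidance lowers the expectation of this quantity under the stochastic sampler. Our identity (6) below is the Gaussian case of its martingale identity. We use it to obtain a conclusion about each deterministic trajectory.

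**Comparison to Peng and Ma (2026).** Theorem 3.4 of this work treats a planar mixture with means on a circle. It shows that the classifier probability is nondecreasing along the ray through the target mean, and the authors relate this to overshoot. It is the closest precedent we know for the viewpoint of Lemma 3.4. Comparing trajectories requires the strict sign at every point and for an arbitrary surface class, which the lemma supplies.

## Appendix B. Proof of Theorem 3.2

We prove the stronger form for all times and ordered initial points.

**Theorem B.1.** *If $w^\top\hat x_T\ge w^\top x_T$, then $w^\top\hat x_t>w^\top x_t$ for all $t\in[0,T)$.*

*Proof.* By (3), (5) and Lemma 3.4,

$$
\frac{d}{dt}\,w^\top(\hat x_t-x_t)=-\frac{\beta(t)}2(\omega-1)\,g_t(\hat x_t)<0 .
$$

A strictly decreasing function that is nonnegative at $T$ is positive before $T$. ∎

*Remark.* The trajectories in the statement exist and are unique. Indeed, $r_t$ is a positive combination of the functions $e^{a_t(\mu_c-\mu_*)^\top x}$, so $\|\nabla r_t\|\le r_t\max_c\|\mu_c-\mu_*\|$. The right side of (3) is thus bounded, and it is jointly continuous together with its $x$-derivative.

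## Appendix C. Proof of Theorem 3.3

Let $x=a_t\mu_*+kw$ and $G(k)=g_t(x)>0$. By (1), the conditional score at $x$ is $-kw$. By (5), $w^\top s_\omega(x,t)=(\omega-1)G(k)-k$. Hence, for $k>0$,

$$
x\in\mathcal M_t\quad\Longleftrightarrow\quad \frac{k}{G(k)}\le\omega-1 .
$$

By (4), $G=-R'/R$ with $R(k)=\sum_cA_ce^{-\lambda_ck}$. Cauchy–Schwarz gives $(R')^2\le RR''$, so $G$ is nonincreasing. The continuous function $k/G(k)$ therefore increases strictly from $0$ to $\infty$ on $[0,\infty)$. Take $C_1$ to be the value of its inverse at $\omega-1$. This number is positive, strictly increasing in $\omega$ and unbounded, and it gives the stated equivalence. ∎

## Appendix D. Proof of Proposition 4.1

Identity (5) holds for $t>0$ whatever the unconditional density is. By the argument of Appendix B, it suffices to show that $w^\top\nabla r_t<0$ for $t>0$.

Put $\sigma^2=1-a_t^2$ and $m=\sigma^2\mu_*+a_tx$. Factoring a joint Gaussian density in its two orders gives

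$$
p_0(y\mid c^*)\,\mathcal N(x;a_ty,\sigma^2I)=p_t(x\mid c^*)\,\mathcal N(y;m,\sigma^2I).
$$

Multiplying by $r_0(y)$ and integrating in $y$, we obtain a form of Mehler's formula:

$$
r_t(x)=\int r_0(y)\,\mathcal N(y;m,\sigma^2I)\,dy. \tag{6}
$$

Up to a smooth factor, (6) is a Laplace transform that is finite everywhere, so we may differentiate under the integral. Let $Z\sim\mathcal N(0,I)$. Its reflection $Z'=Z-2(w^\top Z)w$ has the same law, and $w^\top Z'=-w^\top Z$. The standard symmetrization gives

$$
w^\top\nabla r_t(x)=\frac{a_t}{\sigma}\,\mathbb E\big[(w^\top Z)\,r_0(m+\sigma Z)\big]
=\frac{a_t}{2\sigma}\,\mathbb E\Big[(w^\top Z)\big(r_0(m+\sigma Z)-r_0(m+\sigma Z')\big)\Big].
$$

Since $Z-Z'=2(w^\top Z)w$ and $r_0$ decreases strictly along $w$, the two factors in the last expectation have opposite signs almost surely. The expectation is therefore negative. ∎

## Appendix E. Correspondence with the Original Statements

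Equation (3) is the sampler used in the appendix of Jin et al. (2025), where the weight is written $1+\omega$. The CFG equation in their main text is the case $\beta\equiv2$. In two places their printed statement differs from their proof. We follow the proof, because the printed version is false.

**The direction in their Theorem B.1.** The statement projects on $\mu_*$, while the proof and their Theorem 3.2 project on $w$. Take $d=1$, $\mu_*=1$ and one other mean equal to $2$, so that $w=-1$. From a common initial point our Theorem B.1 gives $\hat x_t<x_t$, which contradicts the printed inequality. When $\mu_*$ is a positive multiple of an outer normal, the two versions agree.

**The base point in their Theorem 3.3.** The statement has $\bar\alpha_t\mu_*$, while the proof in their appendix has $\sqrt{\bar\alpha_t}\,\mu_*=a_t\mu_*$. Take $d=1$, $\mu_*=1$, one other mean equal to $-1$, and $t>0$, so that $w=1$. At $x=a_t^2+k$ with $0<k<a_t-a_t^2$, the conditional score is positive. By Lemma 3.4 the guided score is larger still. Hence $x\notin\mathcal M_t$ for all small $k>0$, and the square root is necessary.
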